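# Transferring the Spectral Alignment of Feature Embeddings Across Kernels and Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPEC-diff score of Jalali, Dibaei Nia and Farnia measures the mismatch of two embeddings by the spectral norm of the difference of their normalized kernel matrices. It is computed and optimized under one chosen kernel. In this work, we ask what a small score under that kernel guarantees under another. For radial kernels with profiles $f$ and $g$, we prove that the score under $f$ bounds the score under $g$, up to a dimension-free constant, if and only if $g'/f'$ is the Laplace transform of a finite signed measure. We determine the best constant within a factor of 2 and prove an analogous characterization for dot-product kernels. Widening a Gaussian kernel violates this criterion, and we show that the resulting loss has a phase transition at bandwidth ratio $\sqrt2$. Suppose the score is at most $\epsilon$ and the bandwidth is multiplied by $t^{-1/2}$. For $t\le 1/2$, the worst possible new score is $\Theta((\epsilon\log\frac1\epsilon)^t)$. For $1/2<t<1$, it is $\epsilon^{\alpha(t)+o(1)}$, where $\frac2\pi\arcsin\sqrt t\le\alpha(t)<t$, and the exponent has a square-root singularity at $t=1$ up to a logarithmic factor. In every fixed dimension the exponent is $t$, so the transition is a high-dimensional effect.

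## 1. Introduction

Two embedding models can be compared through the kernel matrices they induce on a reference dataset. The Spectral Pairwise Embedding Comparison (SPEC) framework (Jalali et al., 2025) reads mismatched clusters off the eigenvectors of the difference of these matrices. Its SPEC-diff score is the largest absolute eigenvalue, and its SPEC-align method fine-tunes one model to reduce that score.

All three depend on a kernel and a bandwidth chosen by the user. This raises a basic question:

> *If two embeddings have a small SPEC-diff under one kernel, how large can their SPEC-diff be under another?*

For the Frobenius norm, the question reduces to a scalar inequality between kernel values. The spectral norm is different, because it can be small through cancellation among large entries. A change of kernel acts nonlinearly on the entries and may destroy that cancellation.

In this work, we first characterize the pairs of kernels for which alignment transfers with only a constant loss. For example, all bandwidths of the Cauchy kernel give equivalent scores. However, neither the Cauchy nor the Laplace kernel controls any Gaussian kernel up to a constant, although both do in Frobenius norm.

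We then study the Gaussian kernel, which is the main kernel in the SPEC experiments. Suppose SPEC-diff is at most $\epsilon$ at bandwidth $\sigma$, and let $t=(\sigma/\sigma')^2$. The worst case at bandwidth $\sigma'$, over all sample sizes and dimensions, behaves as follows when $\epsilon\to0$.

| New bandwidth | Worst-case SPEC-diff |
|---|---|
| $\sigma'\le\sigma$ | $\Theta(\epsilon)$ |
| $\sigma<\sigma'<\sqrt2\,\sigma$ | $\epsilon^{\alpha(t)+o(1)}$, with $\frac2\pi\arcsin\sqrt t\le\alpha(t)<t$ |
| $\sigma'\ge\sqrt2\,\sigma$ | $\Theta\big((\epsilon\log\frac1\epsilon)^t\big)$ |

Our contributions are:

- Characterizing when one kernel's SPEC-diff controls another's, with constants that are sharp within an absolute factor,
- Finding the exact worst-case order, including the logarithm, when a Gaussian bandwidth grows by a factor of at least $\sqrt2$,
- Proving that $\sqrt2$ is the exact threshold for this law,
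- Characterizing the exponent below the threshold variationally, and determining its singularity at $t=1$ up to a factor of order $\sqrt{\log\frac1{1-t}}$.

## 2. Related Work

**Comparison and Alignment of Embeddings.** SPEC-diff and SPEC-align are due to Jalali et al. (2025). Gong et al. (2025) align embeddings using a Frobenius kernel loss, and Wu et al. (2026) find discrepancies by constrained optimization. Harvey et al. (2023) prove inequalities between different similarity measures of a fixed pair of kernel matrices. Our work fixes the measure and varies the kernel. We are not aware of an earlier study of this question for SPEC-diff.

**Dependence on the Kernel.** Alvarez (2022; 2026) shows that Gaussian centered kernel alignment and kernel PCA approach their linear versions as the bandwidth tends to infinity. El Karoui (2010) linearizes kernel matrices in spectral norm for high-dimensional random data. These are additive approximations in a limiting regime. Our bounds hold for arbitrary data at finite bandwidths, and they vanish with the original score.

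**Entrywise Functions and Schur Multipliers.** Schoenberg (1938; 1942) characterized the kernels that are positive semidefinite (PSD) in every dimension. FitzGerald & Horn (1977) and Hiai (2009) studied fractional entrywise powers, monotonicity and majorization; see Khare (2025) for a survey. Theorem 1 is an entrywise counterpart of the Schur-multiplier criterion for operator Lipschitz functions (Aleksandrov & Peller, 2016). Its necessity proof uses two classical ideas: the identification of invariant Schur multipliers with Fourier transforms of measures (see Bożejko & Fendler, 1984), and the law-of-large-numbers approach to Schoenberg's theorem (see Ressel, 1976).

**Stability of Extrapolation.** Widening a Gaussian kernel amounts to running a semigroup backward. In a Hilbert norm, the classical method of logarithmic convexity gives exponent $t$. The use of the three-lines theorem in such problems is also standard; see Polyanskiy et al. (2017) for a statistical example. One of our constructions applies a Chebyshev polynomial to a Markov operator, a device used by Carne (1985).

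## 3. Preliminaries

### 3.1. Embeddings and kernel profiles

Let $\psi_1,\psi_2$ map samples $x_1,\dots,x_n$ into Euclidean spaces of arbitrary dimensions. We consider two settings.

- **Radial kernels.** The profile is $f(u)=\int_{[0,\infty)}e^{-su}\,d\mu(s)$ for a probability measure $\mu$. It is applied to the *distance matrices* $X_{ij}=|\psi_1(x_i)-\psi_1(x_j)|^2$ and $Y_{ij}=|\psi_2(x_i)-\psi_2(x_j)|^2$.
- **Dot-product kernels.** The embeddings have unit norm, and $X,Y$ are their Gram matrices. The profile is $f(u)=\sum_{k\ge0}a_ku^k$ with $a_k\ge0$ and $\sum_k a_k=1$.

By Schoenberg's theorems, these are exactly the continuous normalized kernels of each type that are PSD in every dimension. Separate bandwidths for the two embeddings are absorbed by rescaling the embeddings.

Functions of matrices, such as $f[X]$ and $e^{-sX}$, are taken **entrywise**. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The kernel difference matrix and SPEC-diff are
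$$\Lambda_f=\tfrac1n\big(f[X]-f[Y]\big),\qquad \Delta_f=\|\Lambda_f\|.$$
Since $\Lambda_f$ is a difference of unit-trace PSD matrices, $\|\Lambda_f\|_*\le2$. For the Gaussian profile $f(u)=e^{-su}$, we write $\Lambda_s$ and $\Delta_s$.

### 3.2. Entrywise products

Let $\circ$ denote the entrywise product and $J$ the all-ones matrix. We use two standard facts (Horn & Johnson, 1991).

- **(F1)** If $A_{ij}=\langle p_i,q_j\rangle$ for unit vectors $p_i,q_j$, then $\|A\circ M\|\le\|M\|$ for all $M$. This covers every normalized kernel matrix $A$.
- **(F2)** If $|M_{ij}|\le N_{ij}$ for all $i,j$, then $\|M\|\le\|N\|$.

## 4. A Characterization of Alignment Transfer Between Kernels

**Definition 1.** The *transfer constant* $C(f,g)\in[0,\infty]$ is the least $C$ such that $\Delta_g\le C\Delta_f$ for all sample sizes and all pairs of embeddings.

For a function $h$ on $(0,\infty)$, let $\|h\|_{\rm rad}$ be the total variation of the finite signed measure $m$ on $[0,\infty)$ with $h(u)=\int e^{-su}dm(s)$. For a function $h$ on $(-1,1)$, let $\|h\|_{\rm dot}=\sum_k|h_k|$, where $h(u)=\sum_kh_ku^k$. Each norm is infinite if the representation does not exist.

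**Theorem 1.** *For radial profiles $f,g$ with $f$ nonconstant,*
$$\|g'/f'\|_{\rm rad}\le C(f,g)\le2\,\|g'/f'\|_{\rm rad}.$$
*For dot-product profiles $f,g$ with $f'>0$ on $(-1,1)$,*
$$\|g'/f'\|_{\rm dot}\le C(f,g)\le\tfrac73\,\|g'/f'\|_{\rm dot}.$$

*Proof.* All proofs are given in Appendix A.

The lower bounds come from infinitesimally close embeddings. The upper bounds show that arbitrary pairs are worse by at most an absolute factor. The reason is that the linearization error is dominated entrywise by a Schur multiple of $\Lambda_f$ whose entries all have the same sign.

Applying the theorem to a subset $\mathcal I$ of the samples gives $\|\Lambda_g[\mathcal I,\mathcal I]\|\le C(f,g)\|\Lambda_f[\mathcal I,\mathcal I]\|$. Thus, when the constant is finite, a mismatch that $g$ detects in a sample group is also detected by $f$ in that same group.

**Corollary 1.**

1. *For Gaussian kernels, $C(e^{-u},e^{-tu})$ lies in $[t,2t]$ if $t\ge1$, and is infinite if $0<t<1$.*
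2. *For Cauchy kernels, $C\big(\frac1{1+u},\frac1{1+tu}\big)\le8\max\{t,1/t\}$ for every $t>0$.*
3. *If the measure $\mu$ of a radial profile $f$ has no atoms, then $C(f,e^{-tu})=\infty$ for every $t>0$. This includes the Cauchy profile and the Laplace profile $e^{-\sqrt u}$.*
4. *On unit-norm embeddings, the cosine profile $u$ and the Gaussian profile $f_\beta(u)=e^{\beta(u-1)}$, where $\beta=\sigma^{-2}$, give equivalent scores. Within a factor $7/3$, the constant $C(u,f_\beta)$ is $\beta$ and the constant $C(f_\beta,u)$ is $e^{2\beta}/\beta$.*

**Remark 1.** In Frobenius norm, the transfer constant is $\sup|g'/f'|$, by the mean value theorem and the case $n=2$. This is finite when $f$ is Cauchy or Laplace and $g$ is Gaussian. Hence the spectral and Frobenius objectives proposed by Jalali et al. (2025) order kernels differently.

## 5. Quantification of the Loss at Wider Gaussian Bandwidths

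We normalize the original Gaussian kernel to $e^{-u}$ and define
$$\Omega_t(\epsilon)=\sup\{\Delta_t:\ \Delta_1\le\epsilon\},\qquad L=\log(1/\epsilon).$$
The supremum runs over all sample sizes and all pairs of embeddings. For $t\ge1$, Corollary 1 and the two-point example $X_{12}=0$, $e^{-Y_{12}}=1-2\epsilon$ give $\Omega_t(\epsilon)=\Theta(\epsilon)$.

For $t<1$, the standard inequalities $\|\Lambda_1\|_F^2\le2\Delta_1$ and $|a^t-b^t|\le|a-b|^t$ give $\Omega_t(\epsilon)\le(2\epsilon)^{t/2}$. The next theorem doubles this exponent and is optimal.

**Theorem 2.** *Let $0<t\le1/2$ and $\Delta_1\le\epsilon\le1/e$. Then*
$$\Delta_t\le\|\Lambda_t\|_F\le(7\epsilon L)^t.$$
*Conversely, there is $c_t>0$ such that $\Omega_t(\epsilon)\ge c_t(\epsilon L)^t$ for all sufficiently small $\epsilon$.*

The exponent is therefore $t$ for $t\le1/2$ and also at $t=1$. One might expect the same in between. This fails at every intermediate value.

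**Theorem 3.** *For $1/2<t<1$, the limit $\alpha(t)=\lim_{\epsilon\to0}\log\Omega_t(\epsilon)/\log\epsilon$ exists, and*
$$\frac2\pi\arcsin\sqrt t\ \le\ \alpha(t)\ <\ t.$$
*Moreover, as $\tau=1-t\to0$,*
$$\Big(\frac14-o(1)\Big)\sqrt{\frac{\tau}{\log(1/\tau)}}\ \le\ 1-\alpha(t)\ \le\ \Big(\frac2\pi+o(1)\Big)\sqrt\tau .$$

Thus a relative increase of order $\tau$ in the bandwidth lowers the exponent by roughly $\sqrt\tau$. The proof rests on an exact reduction to a linear problem involving a single embedding.

**Definition 2.** For $0<t<1$, let $\alpha_{\rm lin}(t)$ be the largest $\alpha\in[0,1]$ such that
$$\|e^{-tX}\circ M\|\le\|e^{-X}\circ M\|^{\alpha}\,\|M\|_*^{1-\alpha}\tag{1}$$
for every distance matrix $X$ and every nonzero real matrix $M$ of the same size.

By (F1), the exponents for which (1) always holds form the closed interval $[0,\alpha_{\rm lin}(t)]$.

**Proposition 1.** *For $0<t<1$, we have $\Omega_t(\epsilon)=\epsilon^{\alpha_{\rm lin}(t)+o(1)}$ as $\epsilon\to0$. In addition, $\Omega_t(\epsilon)\le22L^2\epsilon^{\alpha_{\rm lin}(t)}$ whenever $L\ge2$.*

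Finally, the drop below exponent $t$ requires the dimension to grow.

**Proposition 2.** *Suppose both embeddings take values in $\mathbb R^d$, and let $0<t<1$. If $\Delta_1\le\epsilon\le e^{-2}$, then*
$$\Delta_t\le30\,(2L)^{1+d/2}\epsilon^t.$$
*The exponent $t$ is optimal for every $d\ge1$.*

## 6. Conclusion

In this paper, we characterized when SPEC-diff under one kernel controls SPEC-diff under another. For the Gaussian kernel, we found the exact worst-case order for all narrower bandwidths and for all bandwidths at least $\sqrt2$ times wider. We also proved that a different law holds in between. In that range we characterized and bounded the exponent, but we did not find its closed form, and we do not claim that the arcsine bound is attained. All our guarantees are worst-case statements. They suggest aligning at the widest Gaussian bandwidth of interest, or using the Cauchy kernel when robustness to the bandwidth is the goal.

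## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $f$ be a monotone profile. Let $\phi,w$ be continuous functions with $w$ monotone and $|\phi(u)-\phi(v)|\le|w(u)-w(v)|$ for all $u,v$. Set $E=f[X]-f[Y]$ and $G_{ij}=\int_{Y_{ij}}^{X_{ij}}\phi(\xi)f'(\xi)\,d\xi$. Then*
$$\|G\|\le\tfrac12\big\|(\phi[X]+\phi[Y])\circ E\big\|+\tfrac12\big\|(w[X]-w[Y])\circ E\big\|.$$
*In particular, if $\phi$ is monotone, then $\|G\|\le\|\phi[X]\circ E\|+\|\phi[Y]\circ E\|$.*

*Proof.* For $\xi$ between $u$ and $v$,
$$\Big|\phi(\xi)-\frac{\phi(u)+\phi(v)}2\Big|\le\frac{|w(\xi)-w(u)|+|w(\xi)-w(v)|}2=\frac{|w(u)-w(v)|}2 .$$
Since $f'$ has constant sign, the matrix $R=G-\frac12(\phi[X]+\phi[Y])\circ E$ satisfies
$$|R_{ij}|\le\tfrac12\big|(w(X_{ij})-w(Y_{ij}))E_{ij}\big|.$$
Both $w$ and $f$ are monotone, so the entries of $(w[X]-w[Y])\circ E$ are all nonnegative or all nonpositive. Now apply (F2) to $R$. For the last claim, take $w=\phi$. ∎

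**Upper bounds.** Let $h=g'/f'$ have finite norm. Then $g(u)-g(v)=\int_v^uhf'$, and $f'$ is integrable because $f$ is bounded and monotone.

In the radial case, Lemma 1 and (F1) give $\|G\|\le2\|E\|$ for $\phi(u)=e^{-su}$. Integrating against the measure of $h$ proves the bound.

In the dot-product case, take $\phi(u)=u^k$. If $k$ is zero or odd, then $\phi$ is monotone and $\|G\|\le2\|E\|$. If $k\ge2$ is even, take
$$w(u)=\frac k2\Big(\frac{u^{k-1}}{k-1}+\frac{u^{k+1}}{k+1}\Big).$$
Then $w'(u)=\frac k2(u^{k-2}+u^k)\ge|\phi'(u)|$, and the coefficients of $w$ sum to $k^2/(k^2-1)\le4/3$. Hence $\|G\|\le\frac73\|E\|$. Summing against the coefficients of $h$ proves the bound.

**Lower bounds.** Suppose $C=C(f,g)<\infty$. Take as samples two copies of $\{0,1\}^d$, with $d=N^2$. Write $|p|$ for the Hamming weight and $\oplus$ for addition modulo 2. For distinct samples with labels $p,q$, set $X_{pq}=\kappa(p\oplus q)$, where
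$$\kappa(p)=\frac{1+|p|}N\quad\text{(radial)},\qquad \kappa(p)=\Big(1-\frac1d\Big)\Big(1-\frac{2|p|}d\Big)\quad\text{(dot-product)}.$$
In the first case, $X$ is a distance matrix plus $(J-I)/N$. In the second, it is a PSD matrix plus $I/d$.

Let $H$ be symmetric with zero diagonal. For small $\eta$, the matrix $Y=X+\eta H$ is again admissible. This is clear in the dot-product case. In the radial case, $I-N\eta H$ is a Gram matrix of unit vectors, so $J-I+N\eta H$ is a distance matrix.

Take $H$ supported on the two blocks between the copies. Divide $\Delta_g\le C\Delta_f$ by $\eta$ and let $\eta\downarrow0$. Since $f'$ does not vanish, the function $\varphi=h(\kappa(\cdot))$ satisfies
$$\big\|[\varphi(p\oplus q)]_{p,q}\circ E\big\|\le C\|E\|\quad\text{for all real }2^d\times2^d\text{ matrices }E.$$
Expand $\varphi=\sum_S\hat\varphi(S)\chi_S$ in Walsh characters and choose
$$E_{pq}=2^{-d}\sum_S\operatorname{sgn}(\hat\varphi(S))\,\chi_S(p\oplus q).$$
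Then $\|E\|\le1$, and every row of the entrywise product sums to $\sum_S|\hat\varphi(S)|$. Therefore $\sum_S|\hat\varphi(S)|\le C$, and in particular $|\varphi|\le C$.

In the radial case, fix $u>0$ and let the bits of $p$ be independent with mean $(1-e^{-2u/N})/2$. By Chebyshev's inequality, $\kappa(p)\to u$ in probability as $N\to\infty$. Hence
$$\sum_S\hat\varphi(S)\,e^{-2u|S|/N}=\mathbb E\varphi(p)\longrightarrow h(u).$$
The left side is the Laplace transform of a measure that does not depend on $u$ and has total variation at most $C$. Since $s\mapsto e^{-su}$ vanishes at infinity, a weak-$*$ limit point of these measures represents $h$. Thus $\|h\|_{\rm rad}\le C$.

In the dot-product case, use bits with mean $(1-u)/2$, where $|u|<1$. Then $\sum_S\hat\varphi(S)u^{|S|}\to h(u)$, and weak-$*$ compactness in $\ell^1$ gives $\|h\|_{\rm dot}\le C$. ∎

### A.2. Proof of Corollary 1

1. Here $g'/f'=te^{-(t-1)u}$. This has norm $t$ if $t\ge1$ and is unbounded otherwise.
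2. Here $g'/f'=t\big(\frac1t+\frac{1-1/t}{1+tu}\big)^2$. The norm is submultiplicative and $\|1/(1+tu)\|_{\rm rad}=1$. So $\|g'/f'\|_{\rm rad}$ is at most $t$ for $t\ge1$, and at most $4/t$ for $t<1$.
3. Suppose a finite measure $m$ represents $g'/f'$. By uniqueness of Laplace transforms, the convolution of $m$ with $s\,d\mu(s)$ is a nonzero point mass at $t$. This is impossible, because convolution with an atomless measure produces no atoms. The Cauchy and Laplace mixing measures have densities.
4. The two ratios are $\beta e^{-\beta}e^{\beta u}$ and $\beta^{-1}e^\beta e^{-\beta u}$. Their norms are $\beta$ and $e^{2\beta}/\beta$. ∎

### A.3. Proof of Theorem 2

**Upper bound.** Let $\delta=1/L\le1$. Write $a=e^{-X_{ij}}$ and $b=e^{-Y_{ij}}$, and let $\mathbb E$ average over the $n^2$ pairs $(i,j)$. By trace duality,
$$\mathbb E\,(a-b)(a^\delta-b^\delta)=\operatorname{Tr}(\Lambda_1\Lambda_\delta)\le\|\Lambda_1\|\,\|\Lambda_\delta\|_*\le2\epsilon.$$
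Consider one pair, and assume $a\ge b$ by symmetry. If $a\ge\epsilon$, then $a^\delta\ge1/e$, and concavity gives
$$(a-b)(a^\delta-b^\delta)\ge\delta a^{\delta}\frac{(a-b)^2}a\ge\frac{(\sqrt a-\sqrt b)^2}{eL}.$$
If $a<\epsilon$, then $(\sqrt a-\sqrt b)^2\le\epsilon$ and $(a-b)(a^\delta-b^\delta)\ge0$. Therefore
$$\mathbb E(\sqrt a-\sqrt b)^2\le2e\,\epsilon L+\epsilon\le7\epsilon L.$$
For $2t\le1$ we have $|a^t-b^t|\le|\sqrt a-\sqrt b|^{2t}$. Jensen's inequality now gives $\|\Lambda_t\|_F^2\le(7\epsilon L)^{2t}$.

**Lower bound.** Let $m$ be a power of two, and let $W$ be a $\pm1$ Hadamard matrix of order $m^2$. Then $\|W\|=m$ and $\|W\|_*=m^3$. Consider the two groups of points
$$p_i=\sqrt{m/2}\;e_i,\qquad q_j=-\frac{We_j}{\sqrt{2m}},\qquad\text{for which}\quad|p_i-q_j|^2=m+W_{ij}.\tag{2}$$

Choose $m\in(L/4,L/2]$ and set $R=L-\log m\ge m$. For the first embedding, translate the second group along a new axis so that the squared cross distances become $R+\log\cosh1+W_{ij}$. For the second embedding, place the groups in orthogonal subspaces, where all squared cross distances equal $m$. Then translate along a new axis to make them $R$.

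Distances within each group agree in the two embeddings. With $n=2m^2$, the cross block of $\Lambda_s$ is
$$\frac{(\epsilon m)^s}{2m^2}\left[\Big(\frac{\cosh s}{(\cosh1)^s}-1\Big)J-\frac{\sinh s}{(\cosh1)^s}\,W\right].$$
At $s=1$ the coefficient of $J$ vanishes, so $\Delta_1=\frac12\epsilon\tanh1\le\epsilon$. For $0<t<1$, strict convexity of $\log\cosh$ gives $b_t:=1-\cosh t/(\cosh1)^t>0$. Thus
$$\Delta_t\ge(\epsilon m)^t\Big(\frac{b_t}2-\frac1m\Big).$$
Since $m>L/4$, the claim follows. ∎

### A.4. Proof of Proposition 1

For a fixed distance matrix $X$, write $T_zM=e^{-zX}\circ M$.

**Lemma 2.** *For $1/2\le t<1$, we have $\alpha_{\rm lin}(t)\ge\frac2\pi\arcsin\sqrt t$.*

*Proof.* Let $\|M\|_*=1$ and $\eta=\|T_1M\|$. For $\operatorname{Re}z\ge1/2$,
$$\|T_zM\|^2\le\|T_zM\|_F^2\le\sum_{i,j}e^{-X_{ij}}M_{ij}^2=\operatorname{Tr}(M^\top T_1M)\le\eta .$$
For real $z\ge1$, (F1) gives $\|T_zM\|\le\eta$.

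The map $\zeta\mapsto\sin^2\zeta$ sends the strip $\pi/4\le\operatorname{Re}\zeta\le\pi/2$ into the half-plane $\operatorname{Re}z\ge1/2$. It sends the right edge of the strip into $[1,\infty)$. So the analytic function $T_{\sin^2\zeta}M$ has norm at most $\eta^{1/2}$ on the strip, and at most $\eta$ on the right edge. The three-lines theorem bounds its norm by $\eta^{2\zeta/\pi}$ at real $\zeta$. Take $\zeta=\arcsin\sqrt t$. ∎

**Lemma 3.** *Let $0<\delta\le\min\{t,1/2\}$ and $M=\Lambda_\delta/2$. Then $\|M\|_*\le1$, both $\|e^{-X}\circ M\|$ and $\|e^{-Y}\circ M\|$ are at most $2\Delta_1$, and*
$$\Delta_t\le\frac{2t}\delta\Big(\|e^{-(t-\delta)X}\circ M\|+\|e^{-(t-\delta)Y}\circ M\|\Big).$$

*Proof.* The trace-norm bound was noted in Section 3.1. We have the identity
$$e^{-X}\circ\Lambda_\delta=\Lambda_{1+\delta}-e^{-\delta Y}\circ\Lambda_1.$$
By Corollary 1 and (F1), its right side has norm at most $(3+2\delta)\Delta_1\le4\Delta_1$. The argument for $Y$ is symmetric. The last inequality is Lemma 1 with $f(u)=e^{-\delta u}$ and $\phi(u)=e^{-(t-\delta)u}$, for which $G=(\delta/t)\,n\Lambda_t$. ∎

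**Upper bound.** Write $\alpha=\alpha_{\rm lin}(t)$, and take $\delta=t/L^2$ in Lemma 3. By Lemma 2,
$$\alpha_{\rm lin}(1-L^{-2})\ge1-\tfrac2\pi\arcsin(1/L)\ge1-1/L.$$
Apply (1) first to the distance matrix $tX$ with parameter $1-L^{-2}$, and then to $X$ with parameter $t$:
$$\|T_{t-\delta}M\|\le\|T_tM\|^{1-1/L}\le(2\epsilon)^{\alpha(1-1/L)}\le2e\,\epsilon^\alpha.$$
The same bound holds for $Y$. Lemma 3 gives $\Delta_t\le8eL^2\epsilon^\alpha\le22L^2\epsilon^\alpha$.

**Lower bound.** We first turn any pair $(X,M)$ with $\|M\|_*=1$ into two embeddings. Write $X_{ij}=|z_i-z_j|^2$. The singular value decomposition gives $M=PQ^\top$ with $\|P\|_F=\|Q\|_F=1$. Normalizing the rows of $P$ and $Q$, we obtain
$$M_{ij}=\sqrt{\mu_i\nu_j}\,H_{ij},\qquad H_{ij}=\langle p_i,q_j\rangle,$$
with unit vectors $p_i,q_j$ and probability vectors $\mu,\nu$.

Create a left sample $i$ of weight $\mu_i/2$, which both embeddings map to $(z_i,p_i/\sqrt2)$. Create a right sample $j$ of weight $\nu_j/2$, which $\psi_1$ maps to $(z_j,q_j/\sqrt2)$ and $\psi_2$ maps to $(z_j,-q_j/\sqrt2)$.

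For weighted samples, the factor $1/n$ in each entry of $\Lambda_s$ is replaced by the geometric mean of the two weights. Repeating samples realizes any rational weights with the same nonzero spectrum. Hence unweighted datasets approximate the weighted scores arbitrarily well.

Only the cross blocks of $\Lambda_s$ are nonzero. The squared cross distances are $X_{ij}+1\mp H_{ij}$, so the left-right block is
$$e^{-s}\Big(sJ+\sum_{k\ge1}\frac{s^{2k+1}}{(2k+1)!}H^{\circ2k}\Big)\circ T_sM .$$
By (F1),
$$\Delta_1\le\tfrac12\|T_1M\|,\qquad\Delta_t\ge e^{-t}(2t-\sinh t)\,\|T_tM\|,\tag{3}$$
and the constant in the second inequality is positive.

A matrix $M$ with a single nonzero off-diagonal entry shows that $\alpha_{\rm lin}(t)\le t<1$. Fix $\gamma\in(\alpha_{\rm lin}(t),1)$. There is a pair $(X,M)$ with $\|M\|_*=1$ and $\|T_tM\|>\eta^\gamma$, where $\eta=\|T_1M\|$. Necessarily $0<\eta<1$.

Replace the point set by its $N$-fold Cartesian power and $M$ by $M^{\otimes N}$. This raises $\|M\|_*$ and every $\|T_sM\|$ to the power $N$. Choose the least $N$ with $\eta^N\le\epsilon$. Then (3) gives $\Omega_t(\epsilon)\ge c\,(\eta\epsilon)^\gamma$, with $c>0$ depending only on $t$. Let $\epsilon\to0$, and then let $\gamma\downarrow\alpha_{\rm lin}(t)$. ∎

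### A.5. Proof of Theorem 3

By Proposition 1, the limit exists and equals $\alpha_{\rm lin}(t)$. Lemma 2 gives the arcsine bound, which is equivalent to $1-\alpha(t)\le\frac2\pi\arcsin\sqrt\tau$. Two claims remain.

**The strict inequality $\alpha(t)<t$.** Let $X$ be the distance matrix of the points in (2). Let $M$ vanish outside one cross block, where it equals $e^{W}\circ W$. That block of $T_sM$ is
$$e^{-sm}\big(\cosh(1-s)\,W+\sinh(1-s)\,J\big).$$
Therefore
$$\|M\|_*\le e\,m^3,\qquad\|T_1M\|=e^{-m}m,\qquad\|T_tM\|\ge e^{-tm}(m^2\sinh\tau-m\cosh\tau).$$
If (1) held with exponent $t$, we would have
$$m^2\sinh\tau-m\cosh\tau\le e^\tau m^{3-2t}.$$
Since $t>1/2$, this fails for large $m$. The valid exponents form the closed interval $[0,\alpha(t)]$, so $\alpha(t)<t$.

**The singularity at $t=1$.** Let $P_k$ be the Chebyshev polynomial of degree $k$, so that $P_k(\cosh y)=\cosh ky$. Define
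$$Q(v)=v^kP_k(v)=\sum_{j=k}^{2k}c_jv^j .$$
Then $|Q|\le1$ on $[0,1]$. Also $\sum_j|c_j|=|P_k(\mathrm i)|\le(1+\sqrt2)^k\le e^k$.

On $\mathbb R^d$, let
$$\gamma_j(z)=\Big(\frac{2k}{\pi j}\Big)^{d/2}e^{-2k|z|^2/j},\qquad w(x)=e^{-\tau^2|x|^2}.$$
Here $\gamma_j$ is the density of $N(0,\frac j{4k}I)$. Consider the integral operator on $L^2(\mathbb R^d)$ with kernel
$$M(x,y)=w(x)w(y)\,e^{|x-y|^2}\sum_{j=k}^{2k}c_j\gamma_j(x-y),$$
and let $T_s$ multiply the kernel by $e^{-s|x-y|^2}$. We estimate the three norms in (1).

*The trace norm.* For $k\le j\le2k$, the kernel $w(x)w(y)e^{|x-y|^2}\gamma_j(x-y)$ is PSD, because $2k/j\ge1$. Its trace is $(k/j)^{d/2}\tau^{-d}\le\tau^{-d}$. Hence $\|M\|_*\le e^k\tau^{-d}$.

*The norm at $s=1$.* Convolution with $\sum_jc_j\gamma_j$ has Fourier multiplier $Q(e^{-|\omega|^2/(8k)})$, which is bounded by 1. Since $|w|\le1$, we get $\|T_1M\|\le1$.

*The norm at $s=t$.* Use the test function $v(x)=e^{-t\tau|x|^2}$. Then $wv=e^{-\tau|x|^2}$, and
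$$\frac1{\|v\|_2^2}\int(wv)(x)\,(wv)(x-z)\,dx=t^{d/2}e^{-\tau|z|^2/2}.$$
Let $Z$ be chi-squared with $d$ degrees of freedom. It follows that
$$\|T_tM\|\ge t^{d/2}\sum_jc_j\int e^{\tau|z|^2/2}\gamma_j(z)\,dz=t^{d/2}\,\mathbb E\,Q\big(e^{\tau Z/(8k)}\big).$$
All these expectations are finite, since $\tau j/(8k)<1/2$. On $[1,\infty)$ we have $Q\ge P_k$, and $P_k$ is increasing and convex there. Jensen's inequality and the bound $e^{y^2/2}\ge\cosh y$ give
$$\|T_tM\|\ge t^{d/2}P_k\big(e^{\tau d/(8k)}\big)\ge\tfrac12\,t^{d/2}\exp\Big(\tfrac12\sqrt{\tau kd}\Big).$$

To apply (1), consider the finite matrices $[\xi^dM(x,y)]$ indexed by the grid $\xi\mathbb Z^d\cap[-1/\xi,1/\xi]^d$. For $s\ge0$, the kernel of $T_sM$ is continuous and bounded by a constant times $w(x)w(y)$. Its piecewise constant discretizations therefore converge in $L^2$ as $\xi\to0$, so the spectral norms converge. The traces of the PSD summands converge as Riemann sums. Passing to the limit in (1) gives
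$$\tfrac12\,t^{d/2}\exp\Big(\tfrac12\sqrt{\tau kd}\Big)\le\big(e^k\tau^{-d}\big)^{1-\alpha(t)}.$$

Set $\ell=\log(1/\tau)$ and $k=\lceil\ell d\rceil$. Take logarithms, divide by $d$, and let $d\to\infty$. We obtain
$$1-\alpha(t)\ge\frac{\sqrt{\tau\ell}+\log(1-\tau)}{4\ell}=\Big(\frac14-o(1)\Big)\sqrt{\frac\tau\ell}.\qquad∎$$

### A.6. Proof of Proposition 2

For $\operatorname{Re}z>0$, the function $e^{-z|x|^2}$ on $\mathbb R^d$ is the Fourier transform of $(4\pi z)^{-d/2}e^{-|\omega|^2/(4z)}$. The latter has $L^1$ norm $(|z|/\operatorname{Re}z)^{d/2}$. Entrywise multiplication by $e^{\mathrm i\langle\omega,x-y\rangle}$ is conjugation by a diagonal unitary matrix. Hence, for every matrix $B$,
$$\|T_zB\|\le(|z|/\operatorname{Re}z)^{d/2}\|B\|.\tag{4}$$

Take $\delta=t/L$ and $M$ as in Lemma 3, and let $F(z)=(1+z)^{-d/2}T_zM$. For $\operatorname{Re}z\ge0$, we have $\|F(z)\|\le\|M\|_F\le1$. On the line $\operatorname{Re}z=1+1/L$, applying (4) to $T_{z-1}(T_1M)$ gives $\|F(z)\|\le2L^{d/2}\epsilon$.

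Let $\theta=(t-\delta)/(1+1/L)$, so that $t-2/L\le\theta\le1$. The three-lines theorem gives
$$\|T_{t-\delta}M\|\le2^{d/2}\big(2L^{d/2}\epsilon\big)^\theta\le2e^2(2L)^{d/2}\epsilon^t .$$
The same bound holds for $Y$. Lemma 3 then gives $\Delta_t\le4e^2(2L)^{1+d/2}\epsilon^t$, and $4e^2<30$.

For optimality, take two points on a line with $X_{12}=L$, and let $Y_{12}\to\infty$. Then $\Delta_1\le\epsilon$ and $\Delta_t\to\epsilon^t/2$. ∎
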